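# How Data Order Cancels Noise in Curriculum-Based Training: Optimal Rates for Weight Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

High-quality data is scarce, so a data curriculum saves it for the end of training. In a quadratic model with $M$ samples, Luo et al. (2025) proved that sorting by quality, with a constant learning rate (LR) and weight averaging, gives expected loss $\tilde O(M^{-2/3})$. We show that no method based on quality scores and convex averaging can improve this exponent. We then overcome the barrier by changing the data order. Our order, *balanced folding*, is built backward from the last step so that the weighted noise cancels. In the same model, with the same optimizer and no knowledge of the target, it gives loss $O(M^{-2})$, which is minimax optimal. We also determine the best loss over all orders, LR schedules in $[0,1]$, and convex averaging rules, in every dimension and for every noise spectrum. The upper and lower bounds match up to constants, and a constant LR with weight averaging attains them. For noise variances decaying as $l^{-\alpha}$, the optimal rate is $M^{-2\alpha/(\alpha+2)}$.

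## 1 Introduction

Pretraining corpora mix a small amount of excellent data with a large amount of weaker data. A *data curriculum* presents the samples from worst to best, so that the best ones have the most influence on the final model. Luo et al. (2025) observed that aggressive LR decay removes much of this influence, and that weight averaging can restore it.

Their main theorem explains the effect in a model with one signal direction and one noise direction, both of scale $L$. Averaging the last $n$ iterates leaves a squared bias of order $n^2L^2/M^2$ and a variance of order $L^2/n$. The window $n=\Theta(M^{2/3})$ balances the two and yields their bound $\tilde O(L^2M^{-2/3})$. Later work optimizes data schedules jointly with batch sizes or LRs in related models (Zhu et al., 2026; Wen et al., 2026). In all of these analyses, the position of a sample is independent of its noise.

This leaves a basic question: *what is the best curriculum, and how much does sorting by quality lose against it?*

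**Our Contributions.** We first show that $M^{-2/3}$ is the exact rate for methods that use quality scores alone. Even negative averaging weights cannot take such methods below $M^{-1}$ (Proposition 2.1).

We then construct an order that removes the variance term. For every fixed LR $\eta_0\in(0,1)$ and every window $n$, it has loss $O(n^2L^2/M^2)$, and no order does better (Theorem 4.1). A bounded window therefore improves the rate from $M^{-2/3}$ to $M^{-2}$. At the remaining LR $\eta_0=1$, the optimal rate is $M^{-2}\log^2M$.

Finally, we solve the problem in every dimension (Theorem 4.2) and find the cost of an unknown target (Theorem 4.3). Table 1 lists some consequences.

| Noise | Quality scores alone | Optimal rate |
|---|---|---|
| Model of Luo et al. | $M^{-2/3}$ | $M^{-2}$ |
| Isotropic, $D$ directions | $M^{-2/3}$ | $\min\{D^2M^{-2},\,M^{-2/3}\}$ |
| Variances $\asymp l^{-\alpha}$, $\alpha>1$, $D\ge M$ | $M^{-2/3}$ | $M^{-2\alpha/(\alpha+2)}$ |

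*Table 1: Expected loss up to constants, for evenly spaced quality, target at the origin, $L=1$, and total noise variance of order one.*

## 2 Quality Scores Alone Cannot Improve the Rate

**Problem Setup.** The parameter $w=(w_{\rm s},w_{\rm n})\in\mathbb R\times\mathbb R^D$ has one signal coordinate and $D$ noise coordinates. The loss is $\mathcal L(w)=\frac12\|w-w^*\|^2$ with target $w^*=(0,\mu)$, and training starts at $w_0=(L,0)$. For $M\ge2$ and a quality exponent $q>0$, the dataset is
$$x^{(i)}=\big((i-1)^qd,\ \mu+\xi_i\big),\qquad d=LM^{-q},\qquad i=1,\dots,M.$$
A smaller index means higher quality. The noise is $\xi_i=(\sqrt{\lambda_l}\,z_{il})_{l\le D}$ with $\lambda_1\ge\dots\ge\lambda_D>0$. The $z_{il}$ are i.i.d. with mean zero and variance one, and satisfy $\mathbb Ee^{tz_{il}}\le e^{Kt^2/2}$ for all real $t$. After a rotation, this covers Gaussian noise with any covariance. We write
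$$\sigma^2=\sum_l\lambda_l,\qquad T_k=\sum_{l>k}\lambda_l,$$
and assume $d\le\sigma\le L$ and $\|\mu\|\le\sigma$. Unless stated otherwise, the positive constants $c,C$ and those hidden in $\Theta$ depend only on $K$ and $q$.

The *original model* has $q=D=1$ and $\xi_i\sim\mathrm{Uniform}(-L,L)$. Luo et al. study it with $\mu=0$.

**Training Recipes.** As in their proofs, the SGD update is $w_t=(1-\eta_t)w_{t-1}+\eta_tx_t$. A *recipe* selects $x_1,\dots,x_M$ from the dataset, selects LRs $\eta_t\in[0,1]$, and returns a convex combination $\bar w$ of $w_0,\dots,w_M$. These choices may be random and may depend on the whole dataset. An *order* uses each sample exactly once.

A recipe is *score-only* if its choices are independent of the noise. This includes uniform sampling, sorting, and all other fixed data schedules, under any fixed LR schedule and averaging rule.

**Proposition 2.1.** *Let $\mu=0$.*

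1. *The smallest expected loss of a score-only recipe is $\Theta(S_M)$, where $S_M=\sigma^{4q/(2q+1)}d^{2/(2q+1)}$. In the original model this is $\Theta(L^2M^{-2/3})$.*
2. *In the original model, score-only recipes have expected loss at least $L^2/(24M)$ even if arbitrary real LRs and signed checkpoint weights summing to one are allowed.*

To reduce its variance, a score-only recipe must spread its weight over many samples, and these cannot all be of top quality. A better rate requires a few good samples whose noise cancels.

## 3 Canceling the Noise via Balanced Folding

**Each Position Has a Known Weight.** Fix a constant LR $\eta_0\in(0,1]$. Stochastic weight averaging (SWA) with window $1\le n\le M$ returns $\frac1n\sum_{t=0}^{n-1}w_{M-t}$. The exponential moving average (EMA) with rate $\beta$ returns $\bar w_M$, where $\bar w_0=w_0$ and $\bar w_t=(1-\beta)\bar w_{t-1}+\beta w_t$.

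Both outputs have the form $\sum_{u\ge0}\mathbb P(\Lambda=u)\,w_{\max(M-u,0)}$. For SWA, $\Lambda$ is uniform on $\{0,\dots,n-1\}$. For EMA, $\mathbb P(\Lambda=u)=\beta(1-\beta)^u$. Let $G$ be independent of $\Lambda$ and geometric on $\{1,2,\dots\}$ with parameter $\eta_0$. Let $\pi_j$ be the index of the $j$-th sample from the end of training. Unrolling the update gives
$$\bar w=\sum_{j=1}^Ma_jx^{(\pi_j)}+A(M)w_0,\qquad a_j=\mathbb P(\Lambda+G=j),\qquad A(j)=\sum_{m>j}a_m.\tag{1}$$

**Building the Order Backward.** We fill the last position first. Each sample added afterward corrects the noise left by those already placed. Since the weights $a_j$ eventually decrease geometrically, the corrections become finer and finer.

Put $N=\lfloor M/2\rfloor$. The algorithm takes a number $k\le D$ of directions to balance, a radius $B$, and a center $\hat\mu\in\mathbb R^D$.

> **Algorithm 1: Balanced Folding**
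>
> 1. Set $r=0\in\mathbb R^k$ and $j=1$.
> 2. For $i=1,\dots,N$, compute $y_i=\big((x^{(i)}_{{\rm n},l}-\hat\mu_l)/\sqrt{\lambda_l}\big)_{l\le k}$. If $\|r+a_jy_i\|\le Ba_{j+1}$, *accept* sample $i$: set $\pi_j=i$, replace $r$ by $r+a_jy_i$, and increase $j$ by one.
> 3. Train on all unaccepted samples from worst to best, and then on the accepted samples from worst to best.

The result consists of two ascending passes, as in a folding curriculum (Dai et al., 2025). The balancing test decides which pass receives each sample. After sorting and computing $\hat\mu$, the cost is $O(Mk)$ operations.

**Low-Quality Data Supplies the Center.** When $\mu$ is unknown, we compute $\hat\mu$ from the noise coordinates of the worse half of the data, $i>N$. In general we use their *mean*. In the original model we use their *midrange*, the average of the smallest and largest values.

## 4 Optimal Rates

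We begin with the original model and then turn to general noise. All proofs are in Appendix D.

**Balanced Folding + SWA.** The first theorem improves Theorem 4.1 of Luo et al. at every LR $\eta_0\in(0,1]$. Neither order below uses $\mu$.

**Theorem 4.1.** *Consider the original model with a constant LR $\eta_0$ and SWA with window $n$.*

1. *Let $\eta_0\in(0,1)$. For every $1\le n\le M$, balanced folding with $k=1$, $B=\frac12$, and the midrange satisfies*
$$\mathbb E[\mathcal L(\bar w)]\le C\,\frac{n^2L^2}{M^2}.$$
*Every order has loss at least $c\,n^2L^2/M^2$. Here $c$ and $C$ depend only on $\eta_0$.*
2. *Let $\eta_0=1$ and let $M$ be large. There are an order and a window $n=\Theta(\log M)$ with expected loss $O(L^2M^{-2}\log^2M)$. For $\mu=0$, every choice of order and window has expected loss $\Omega(L^2M^{-2}\log^2M)$.*

**Any Order + Any LR Schedule + Any Averaging.** In higher dimensions, about $k$ samples suffice to cancel $k$ noise directions, while the other directions are only averaged. This suggests the rate
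$$R_M=\min_{k\in\{1,2,\dots\}}\Big\{k^{2q}d^2+\frac{T_k}{k}\Big\}.\tag{2}$$
The next theorem shows that this rate is attained and cannot be improved.

**Theorem 4.2.** *Let $k$ attain the minimum in (2). There are $B=\Theta(k)$ and $h=\Theta(k)$ such that balanced folding with $\hat\mu=\mu$ satisfies*
$$\mathbb E[\mathcal L(\bar w)]\le CR_M$$
*under each of the following choices:*

- *(a) the constant LR $\eta_0=1/h$ and SWA with any window $n\le h$;*
- *(b) any constant LR $\eta_0\in[1/h,1]$ and EMA with rate $\beta=1/h$.*

*Conversely, for $\mu=0$, every recipe satisfies $\mathbb E[\mathcal L(\bar w)]\ge cR_M$.*

The constants do not depend on the dimension or the spectrum. For isotropic noise, considering $k\ge D/2$ and $k<D/2$ separately gives $R_M\asymp\min\{D^{2q}d^2,S_M\}$. If $\lambda_l\asymp L^2l^{-\alpha}$ with $\alpha>1$ and $D\ge M$, then $T_k/k\asymp L^2k^{-\alpha}$ for $k\le M/2$, so
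$$R_M\asymp L^2M^{-\frac{2q\alpha}{2q+\alpha}}.$$
For $q=1$, the exponent $2/3$ of Luo et al. is the limit as $\alpha\downarrow1$. Every $\alpha>1$ admits a polynomially faster rate.

**Unknown Target.** Estimating $\mu$ adds only its statistical cost.

**Theorem 4.3.** *If $\hat\mu$ is the mean of the worse half, the recipes of Theorem 4.2 satisfy*
$$\mathbb E[\mathcal L(\bar w)]\le C\big(R_M+\sigma^2/M\big).$$
*For Gaussian noise, every recipe that is not given $\mu$ satisfies*
$$\sup_{\|\mu\|\le\sigma}\mathbb E[\mathcal L(\bar w)]\ge c\big(R_M+\sigma^2/M\big).$$
*In the original model, this supremum is at least $L^2/(32M^2)$ for every estimator of $w^*$, whether or not it uses SGD.*

In particular, Theorem 4.1(1) with a bounded window is minimax optimal among all estimators. For power-law noise with $q=1$ and $1<\alpha\le2$, the rate in Table 1 is attained without knowing the target.

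## 5 Conclusion

We determined the optimal loss of curriculum training in the model of Luo et al. and in its extension to general noise spectra. A constant LR with weight averaging is optimal once the data order balances the noise against the averaging weights. In their model, this improves the rate from $M^{-2/3}$ to $M^{-2}$.

## References

- J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.
- Y. Dai et al. Data efficacy for language model training. arXiv preprint, 2025.
- R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas. The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields*, 2019.
- S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.
- S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.
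- N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 1986.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- K. Luo, Z. Sun, H. Wen, X. Shi, J. Cui, C. Dang, K. Lyu, and W. Chen. How learning rate decay wastes your best data in curriculum-based LLM pretraining. arXiv:2511.18903, 2025.
- Y. Ma, R. Nowak, P. Rigollet, X. Zhang, and X. Zhu. Teacher improves learning by selecting a training subset. *AISTATS*, 2018.
- S. Mendelson. Learning without concentration. *Journal of the ACM*, 2015.
- V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.
- S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.
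- A. Rényi. Representations for real numbers and their ergodic properties. *Acta Math. Acad. Sci. Hungar.*, 1957.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Welling. Herding dynamical weights to learn. *ICML*, 2009.
- H. Wen, K. Luo, T. Yan, W. Chen, and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.
- Z. Zhu, X. Wang, S. Wu, J. Fu, and X. Liu. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698, 2026.

## A Related Work

**Curricula and LR Schedules.** The original model and the $M^{-2/3}$ upper bound are due to Luo et al. (2025). Zhu et al. (2026) represent quality by label-noise variance and derive asymptotically optimal quality and batch-size schedules. Wen et al. (2026) show that the best mixing schedule for two data sources depends on the LR schedule. These two models differ from ours, so their rates are not directly comparable. Both papers optimize schedules that are independent of the realized noise, the class that Proposition 2.1 limits in the present model.

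**Ordering and Selecting Examples.** Herding (Welling, 2009) and GraB (Lu et al., 2022) choose examples so that their errors cancel. Cha et al. (2023) give lower bounds for arbitrary permutations in multi-epoch finite-sum optimization. Rajput et al. (2022) obtain exponential convergence for one-dimensional finite sums by choosing permutations backward from the last epoch. In machine teaching, a teacher who knows the target selects examples for the learner (Liu et al., 2017). Ma et al. (2018) show that a selected subset of a Gaussian sample can have a far more accurate mean than the full sample. In our problem, every further sample also carries more bias, and the optimal rate comes from the trade-off between this bias and cancellation.

**Balancing and Quadrature.** Algorithm 1 combines accept-or-reject balancing, as in online thinning (Dwivedi et al., 2019), with the shrinking remainders of expansions in a non-integer base (Rényi, 1957). Matching the leading eigendirections and paying for the spectral tail is also the idea behind the convex quadrature rules of Hayakawa et al. (2022); see also Hayakawa (2026). Those rules fit weights to the sample, whereas our weights are fixed by the optimizer.

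Our spectral lower bound follows the small-ball approach of Mendelson (2015). The case $\eta_0=1$ adapts the second-moment argument of Karmarkar et al. (1986). The statistical lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009).

## B Preliminary

**Moment Bounds.** Let $Y$ be a linear combination of the $z_{il}$ whose coefficient vector has norm at most one. Then $\mathbb P(|Y|>x)\le2e^{-x^2/(2K)}$. Hence each moment of $Y$ is bounded in terms of $K$, and $\mathbb EY^4\le16K^2$. If the coefficient vector has norm one, Hölder's inequality gives
$$\mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}\ge\gamma:=\frac1{4K}.\tag{3}$$
Unit variance forces $K\ge1$. Minkowski's inequality gives $\mathbb E\|\xi_i\|^m\le C_m\sigma^m$ for $m\ge2$.

**Symmetrization and Contraction.** Let $Z_1,\dots,Z_D$ be independent integrable random vectors, let $\nu_l\ge0$, and let $\omega_l$ be uniform signs independent of each other and of the $Z_l$. For $F(v)=\sum_l\nu_l|\langle Z_l,v\rangle|$ and a bounded set $\mathcal V$,
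$$\mathbb E\sup_{v\in\mathcal V}|F(v)-\mathbb EF(v)|\le4\,\mathbb E\sup_{v\in\mathcal V}\Big|\Big\langle\sum_l\omega_l\nu_lZ_l,\,v\Big\rangle\Big|.\tag{4}$$
See Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12).

**Uniform Noise.** Let $f_m$ be the density of a sum of $m$ independent $\mathrm{Uniform}(-1,1)$ variables. By the local limit theorem, $\sqrt m\,f_m(\sqrt m\,x)$ converges uniformly to the $\mathcal N(0,1/3)$ density (Petrov, 1975, Chapter VII). Thus
$$\sup_xf_m(x)\le\frac C{\sqrt m}\quad\text{for all }m,\qquad\inf_{|x|\le2}f_m(x)\ge\frac c{\sqrt m}\quad\text{for large }m.\tag{5}$$

In the original model, the midrange exceeds $\mu+xL$ only if $\xi_i>(2x-1)L$ for all $i>N$. By symmetry and integration,
$$\mathbb P(|\hat\mu-\mu|>xL)\le2e^{-xM/2},\qquad\mathbb E(\hat\mu-\mu)^2\le16L^2/M^2.\tag{6}$$

## C Discussion

**Why the Order Is Built Backward.** A herding-type bound of $O(L)$ on the unweighted partial sums of the noise gives a noise term $O(L^2/n^2)$. Balancing this against the squared bias yields $O(L^2/M)$. Algorithm 1 goes further because it uses the geometrically small weights before the averaging window to cancel the remaining error.

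**Aggressive Decay Remains Harmful.** For $n\ge2$, the lower bound in Theorem 4.1(1) uses only that each sample has weight at most $1/n$. The schedule of Luo et al. that decays over the last tenth of training gives each sample weight $O(1/M)$. Its loss is therefore $\Omega(L^2)$ under every order.

**Limitations.** Balanced folding reads the noise coordinates of the samples, which here amounts to one gradient per sample at $w_0$. Proposition 2.1 shows that some such information is necessary. The algorithm also uses the leading noise directions and their variances. The model has an identity Hessian, our constants are not optimized, and we make no empirical claim about language models.

## D Proofs in Sections 2 and 4

We treat five cases in turn:

1. **Score-only recipes.**
2. **Balanced folding + weight averaging.**
3. **Any order + any LR schedule + any averaging.**
4. **Unknown target.**
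5. **SWA with $\eta_0=1$.**

Set $x^{(M+1)}=w_0$, whose signal coordinate is $M^qd$. Every recipe returns $\bar w=\sum_{i\le M+1}p_ix^{(i)}$ for a probability vector $p$. Define
$$t(p)=\sum_{i\le M+1}p_i(i-1)^q,\qquad\|p\|^2=\sum_{i\le M}p_i^2.$$
When $\mu=0$,
$$2\mathcal L(\bar w)=d^2t(p)^2+\Big\|\sum_{i\le M}p_i\xi_i\Big\|^2.\tag{7}$$

Let $s_0=(\sigma/d)^{2/(2q+1)}$. Then $1\le s_0\le M^{2q/(2q+1)}$ and $S_M=s_0^{2q}d^2=\sigma^2/s_0$. Taking $k=\lceil s_0\rceil$ in (2) shows that $R_M\le CS_M$. Define $\kappa$ by $R_M=\kappa^{2q}d^2$. Every minimizer $k$ in (2) satisfies $k\le D$ and
$$1\le k\le\kappa\le CM^{2q/(2q+1)}.\tag{8}$$

### D.1 Score-Only Recipes

**Lemma D.1.** *If $1\le s\le M$ is an integer and $t(p)\le s^q/2$, then $\|p\|^2\ge1/(4s)$.*

*Proof.* Every index $i>s$ has $(i-1)^q\ge s^q$, so $\sum_{i\le s}p_i\ge1/2$. Apply Cauchy–Schwarz. ∎

*Proof of Proposition 2.1.* For a score-only recipe, $p$ is independent of the noise, so
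$$2\,\mathbb E[\mathcal L(\bar w)\mid p]=d^2t(p)^2+\sigma^2\|p\|^2.$$
With $s=\lfloor s_0\rfloor$, Lemma D.1 bounds this below by $\min\{d^2s^{2q}/4,\ \sigma^2/(4s)\}\ge cS_M$. The ascending order with $\eta_0=1$ and window $s$ has expected loss at most $\frac12(d^2s^{2q}+\sigma^2/s)\le\frac32S_M$. This proves part 1.

In part 2, the entries of $p$ may be negative but still sum to one. Hence
$$\bar w_{\rm s}=L\Big(1-\sum_{i\le M}p_i\Big(1-\frac{i-1}M\Big)\Big)\ge L\big(1-\sqrt M\|p\|\big).$$
If $\|p\|^2\le1/(4M)$, the loss is at least $L^2/8$. Otherwise its conditional expectation is at least $\sigma^2/(8M)=L^2/(24M)$. ∎

### D.2 Balanced Folding + Weight Averaging

Let $\hat\mu$ be $\mu$, the mean, or the midrange. In Algorithm 1, write
$$y_i=\zeta_i+\Delta,\qquad\zeta_i=(z_{il})_{l\le k},\qquad\Delta=\big((\mu_l-\hat\mu_l)/\sqrt{\lambda_l}\big)_{l\le k}.$$
The vector $\Delta$ depends only on $(\zeta_i)_{i>N}$, and the order depends only on $(\zeta_i)_{i\le M}$.

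All weights $a_j$ in this subsection are positive. While position $j$ is being filled, $u=r/a_j$ satisfies $\|u\|\le B$, and sample $i$ is accepted exactly when
$$\|u+\zeta_i+\Delta\|\le B\,a_{j+1}/a_j.\tag{9}$$
The next lemma reduces all our bounds for Algorithm 1 to a lower bound on the probability of (9).

**Lemma D.2.** *Let $\mathcal G$ be an event determined by $(\zeta_i)_{i>N}$. Suppose that on $\mathcal G$, each sample $i\le N$ is accepted with probability at least $\delta>0$, conditionally on $(\zeta_m)_{m>N}$ and $\zeta_1,\dots,\zeta_{i-1}$. Put $J_0=\lfloor\delta N/2\rfloor$. Then*
$$\mathbb E[\mathcal L(\bar w)]\le C_\delta\Big[d^2\Big(\sum_{j\ge1}j^qa_j\Big)^2+T_k\max_ja_j+\mathbb E\|\hat\mu-\mu\|^2+\mathrm{Rem}\Big],$$
*where $C_\delta$ depends only on $\delta,K,q$, and*
$$\mathrm{Rem}=L^2\sqrt M\Big((B+1)^2A(J_0)^2+\sqrt{\mathbb P(\mathcal G^c)+e^{-\delta N/8}}\Big).$$

*Proof.* Split $\xi_i=\xi_i^{\le}+\xi_i^{>}$ into its first $k$ coordinates and the rest. Write $\bar w-w^*=U+V$ with $V=\sum_{j\le M}a_j(0,\xi^>_{\pi_j})$, so that $\mathcal L(\bar w)\le\|U\|^2+\|V\|^2$. The order is independent of the $\xi_i^>$. Therefore
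$$\mathbb E\|V\|^2=T_k\sum_{j\le M}a_j^2\le T_k\max_ja_j.$$

By (1), $U$ is a convex combination of the vectors $((i-1)^qd,\xi_i^\le)$ and $(L,-\mu)$. Each has norm at most $X=2L+\max_i\|\xi_i\|$, and $\mathbb EX^4\le CML^4$.

Let $J$ be the number of accepted samples. The final residual satisfies $\|r\|\le Ba_{J+1}\le BA(J)$. Undoing the scaling and centering in $y_i$ gives
$$\Big\|\sum_{j\le J}a_j\xi^\le_{\pi_j}\Big\|\le\sqrt{\lambda_1}\,BA(J)+\|\hat\mu-\mu\|.$$
The unaccepted samples and $w_0$ have total weight $A(J)$. Since $\sqrt{\lambda_1}\le X$,
$$\|U\|\le d\sum_{j\le J}a_j\pi_j^q+\|\hat\mu-\mu\|+(B+1)A(J)X.\tag{10}$$

Now condition on a value of $(\zeta_i)_{i>N}$ in $\mathcal G$. If sample $i$ has conditional acceptance probability $\delta_i$ and is accepted, mark it with probability $\delta/\delta_i$, using fresh randomness. The marks are i.i.d. $\mathrm{Bernoulli}(\delta)$. Extend them to an infinite i.i.d. sequence, and let $\tau_j$ be the time of the $j$-th mark.

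Every marked sample is accepted, so $\pi_j\le\tau_j$ for $j\le J$. Also $\tau_j$ is a sum of $j$ geometric variables. With $m=\max\{1,2q\}$, Minkowski's inequality gives
$$\|\tau_j^q\|_{L^2}\le\|\tau_j\|_{L^m}^q\le j^q\|\tau_1\|_{L^m}^q.$$
A second application gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_{j\le J}a_j\pi_j^q\Big)^2\Big]\le C_\delta\Big(\sum_jj^qa_j\Big)^2.$$

Let $\mathcal E=\mathcal G\cap\{J\ge J_0\}$. Chernoff's bound for the marks gives $\mathbb P(\mathcal E^c)\le\mathbb P(\mathcal G^c)+e^{-\delta N/8}$. On $\mathcal E$, square (10) and use $A(J)\le A(J_0)$ and $\mathbb EX^2\le CL^2\sqrt M$. On the complement, use $\mathbb E[\|U\|^2\mathbf 1_{\mathcal E^c}]\le(\mathbb EX^4\cdot\mathbb P(\mathcal E^c))^{1/2}$. Adding the bounds proves the lemma. ∎

We need two properties of the weights. The mass function $f$ of a geometric variable with parameter $\theta$ satisfies $f\le\theta$ and $f(j+1)\ge(1-\theta)f(j)$ for all integers $j$. Convolution with a probability distribution preserves both inequalities. Hence
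$$\max_ja_j\le\theta,\qquad a_{j+1}\ge(1-\theta)a_j\tag{11}$$
for $\theta=\eta_0$. For EMA, they also hold for $\theta=\beta$.

*Proof of Theorem 4.1(1).* Constants in this proof may depend on $\eta_0$. Put $\rho=1-\eta_0$ and $\mathcal G=\{|\hat\mu-\mu|\le L/4\}$. By (6), $\mathbb P(\mathcal G^c)\le2e^{-M/8}$. On $\mathcal G$ we have $|\Delta|\le1/2$.

By (9) and (11), sample $i$ is accepted whenever $\zeta_i$ is within $\rho/2$ of $-u-\Delta$. On $\mathcal G$, this interval lies in $[-3/2,3/2]$. Since $\zeta_i$ is uniform on $[-\sqrt3,\sqrt3]$, Lemma D.2 applies with $\delta=\rho/4$.

Here $T_1=0$, $\sum_jja_j=(n-1)/2+1/\eta_0\le Cn$, and $\mathbb E(\hat\mu-\mu)^2\le16d^2$. If $n\le J_0/2$, then
$$A(J_0)\le\mathbb P(G>J_0-n)\le\rho^{J_0/2}.$$
Thus $\mathrm{Rem}\le CL^2\sqrt Me^{-cM}\le Cd^2$, and the expected loss is at most $Cn^2d^2$. If $n>J_0/2$, then $n\ge cM$, and the bound holds because the loss is always $O(L^2)$.

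For the lower bound, take any order. If $n=1$, the best sample has weight at most $\eta_0$, so $\bar w_{\rm s}\ge\rho d$. If $n\ge2$, each sample has weight at most $1/n$, so the best $\lfloor n/2\rfloor$ samples have total weight at most $1/2$. All other samples, and $w_0$, have signal coordinate at least $\lfloor n/2\rfloor d$. Hence $\bar w_{\rm s}\ge nd/6$. ∎

In $k$ dimensions, the acceptance probability remains constant if the weights shrink by a factor no smaller than $1-c/k$ per step.

**Lemma D.3.** *Let $B=288k/\gamma^3$ and $h=16B/\gamma$. For fixed vectors with $\|u\|\le B$ and $\|\Delta\|\le\gamma/8$,*
$$\mathbb P\big(\|u+\zeta_i+\Delta\|\le(1-1/h)B\big)\ge\gamma^2/32.$$

*Proof.* Write $u=\|u\|v$ with $\|v\|=1$, and let $Y=-\langle v,\zeta_i\rangle$. Since $Y$ is centered with unit variance, (3) and Cauchy–Schwarz give
$$\gamma/2\le\mathbb E\max\{Y,0\}\le\gamma/4+\mathbb P(Y\ge\gamma/4)^{1/2}.$$
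So $\mathbb P(Y\ge\gamma/4)\ge\gamma^2/16$. Markov's inequality gives $\mathbb P(\|\zeta_i\|^2>32k/\gamma^2)\le\gamma^2/32$. With probability at least $\gamma^2/32$, the vector $y=\zeta_i+\Delta$ therefore satisfies
$$\langle v,y\rangle\le-\gamma/8,\qquad\|y\|^2\le36k/\gamma^2=\gamma B/8.$$
On this event,
$$\|u+y\|^2\le\|u\|^2-\gamma\|u\|/4+\gamma B/8.$$
The right side is convex in $\|u\|\in[0,B]$. Since $B\ge\gamma/4$, it is largest at $\|u\|=B$, where it equals $B^2-\gamma B/8\le(B-\gamma/16)^2$. Finally, $B-\gamma/16=(1-1/h)B$. ∎

*Proof of the upper bounds in Theorems 4.2 and 4.3.* Take $B$ and $h$ from Lemma D.3. In both cases (a) and (b), inequality (11) holds with $\theta=1/h$. Lemma D.2 thus applies with $\delta=\gamma^2/32$ and $\mathcal G=\{\|\Delta\|\le\gamma/8\}$.

In both cases, $\mathbb P(\Lambda\ge m)$ and $\mathbb P(G>m)$ are at most $(1-1/h)^m$ for integers $m\ge0$. For SWA, the bound on $\Lambda$ follows from $n\le h$ and Bernoulli's inequality. Taking $m=\lfloor j/2\rfloor$ gives $A(j)\le4e^{-j/(2h)}$. Consequently,
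$$\sum_jj^qa_j\le Ck^q,\qquad A(J_0)\le Ce^{-cM/k}.$$

If $\hat\mu=\mu$, then $\mathcal G$ always holds. If $\hat\mu$ is the mean, then $\mathbb E\|\hat\mu-\mu\|^2\le2\sigma^2/M$. A union bound over the events $|\Delta_l|>\gamma/(8\sqrt k)$ also gives $\mathbb P(\mathcal G^c)\le2ke^{-cM/k}$. In either case, (8) yields
$$\mathrm{Rem}\le CL^2M^{5/2}\exp\big(-cM^{1/(2q+1)}\big)\le Cd^2.$$
Lemma D.2 now bounds the expected loss by $C\big(k^{2q}d^2+T_k/k+\mathbb E\|\hat\mu-\mu\|^2\big)$. ∎

### D.3 Any Order + Any LR Schedule + Any Averaging

The next lemma holds for all $p$ at once, so it implies the lower bound in Theorem 4.2.

**Lemma D.4.** *With probability at least $c$, the right side of (7) is at least $cR_M$ for every probability vector $p$.*

*Proof.* We will fix a small constant $\epsilon>0$ depending only on $K$ and $q$. By (8), we may require $\epsilon\le2^{-1/q}$ and $\epsilon\kappa\le M$.

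*Case 1: $\epsilon\kappa\ge1$.* Put
$$s=\lfloor\epsilon\kappa\rfloor,\qquad\nu_l=\min\{\lambda_l/R_M,1\},\qquad\nu=\sum_l\nu_l.$$
We first bound $\nu$ from below. Let $m=\lfloor2^{-1/q}\kappa\rfloor\ge1$. Then $m^{2q}d^2\le R_M/4$, so (2) forces $T_m\ge\frac34mR_M$. In particular, $m<D$. If $\lambda_m\ge R_M$, then $\nu\ge m$. Otherwise $\nu\ge T_m/R_M\ge3m/4$. Thus $\nu\ge c_1\kappa$, with $c_1$ independent of $\epsilon$.

Let $\theta_i=((i-1)/s)^q$ and $Z_l=(z_{il})_{i\le M}$, and define
$$\mathcal V=\Big\{v\in[0,\infty)^M:\ \|v\|=1,\ \sum_i\theta_iv_i\le\sqrt s\Big\},\qquad F(v)=\sum_l\nu_l|\langle Z_l,v\rangle|.$$
By (3), $\mathbb EF(v)\ge\gamma\nu$ on $\mathcal V$.

To apply (4), set $g=\nu^{-1/2}\sum_l\omega_l\nu_lZ_l$. Its coordinates are identically distributed. They obey the moment bounds of Appendix B because $\sum_l\nu_l^2\le\nu$. For $v\in\mathcal V$, separating the indices with $|g_i|\le\theta_i$ gives
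$$|\langle g,v\rangle|\le\sqrt s+\Big(\sum_ig_i^2\mathbf 1\{|g_i|>\theta_i\}\Big)^{1/2}.$$
At most $1+sx^{1/q}$ indices satisfy $\theta_i<x$. The sum under the root therefore has expectation at most $\mathbb E[g_1^2(1+s|g_1|^{1/q})]\le Cs$. By (4),
$$\mathbb E\sup_{\mathcal V}|F-\mathbb EF|\le C_1\sqrt{s\nu}\le C_1\sqrt{\epsilon/c_1}\;\nu,$$
with $C_1$ independent of $\epsilon$. Fix $\epsilon$ so that the last expression is at most $\gamma\nu/4$. By Markov's inequality, with probability at least $1/2$ we have $F\ge\gamma\nu/2$ on all of $\mathcal V$.

On this event, take any $p$. If $t(p)>s^q/2$, the first term of (7) is at least $cR_M$, because $s\ge\epsilon\kappa/2$. Otherwise Lemma D.1 gives $\|p\|^2\ge1/(4s)$, so $v=(p_i)_{i\le M}/\|p\|$ lies in $\mathcal V$. Using $\lambda_l\ge R_M\nu_l$ and Cauchy–Schwarz,
$$\Big\|\sum_{i\le M}p_i\xi_i\Big\|^2=\|p\|^2\sum_l\lambda_l\langle Z_l,v\rangle^2\ge\frac{R_M}{4s}\cdot\frac{F(v)^2}{\nu}\ge\frac{\gamma^2\nu}{16s}R_M\ge cR_M.$$

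*Case 2: $\epsilon\kappa<1$.* Here $R_M\le Cd^2$, so a lower bound $cd^2$ suffices. The Paley–Zygmund inequality gives $\mathbb P(\|\xi_1\|\ge\sigma/2)\ge c$.

Let $W=\max_{2\le i\le M}\|\xi_i\|/(i-1)^q$ and $m=\max\{2,2/q\}$. Then
$$\mathbb EW^m\le C\sigma^m\sum_{i\ge1}i^{-2},$$
so $\mathbb P(W\le C_2\sigma)\ge1/2$ for some constant $C_2$. The two events are independent. When both hold, $p_1\ge1-t(p)$ gives
$$\Big\|\sum_{i\le M}p_i\xi_i\Big\|\ge(1-t(p))\frac\sigma2-C_2\sigma\,t(p).$$
If $t(p)\le1/(2+4C_2)$, this is at least $\sigma/4\ge d/4$. Otherwise the first term of (7) is at least $cd^2$. ∎

### D.4 Unknown Target

*Proof of the lower bounds in Theorem 4.3.* If two distributions have total variation distance at most $1/2$, every test between them has average error probability at least $1/4$.

For Gaussian noise, draw $\mu_l=\pm\frac12\sqrt{\lambda_l/M}$ with independent uniform signs, so that $\|\mu\|\le\sigma$. Flipping one sign changes the law of the dataset by Kullback–Leibler divergence $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every estimator therefore has mean squared error at least $\lambda_l/(16M)$ in coordinate $l$, averaged over the signs. Its worst-case expected loss is thus at least $\sigma^2/(32M)$. For recipes, Lemma D.4 also gives $cR_M$ at $\mu=0$. The larger of these two bounds is at least $c(R_M+\sigma^2/M)$.

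In the original model, compare $\mu=0$ with $\mu=d$. The laws of the dataset have total variation distance at most $Md/(2L)=1/2$. Under one of them, the error is at least $d/2$ with probability at least $1/4$. The expected loss is then at least $d^2/32$. ∎

### D.5 SWA with $\eta_0=1$

*Proof of Theorem 4.1(2).* By scaling, let $L=1$. The output is the mean of the last $n$ samples.

*Upper bound.* Let $n=\lceil2\log_2M\rceil$ and let $\hat\mu$ be the midrange. From the first $N$ samples, form $\lfloor N/(2n)\rfloor$ consecutive blocks of $n$ pairs each. A *selection* takes one sample from each pair of a block. Call it *good* if
$$\Big|\sum_{i\text{ selected}}\big(x^{(i)}_{\rm n}-\hat\mu\big)\Big|\le1/M.$$
End the order with a good selection from the first block that has one. If no block has one, use any order.

Condition on a value of $\hat\mu$ with $n|\hat\mu-\mu|\le1$. By (6), this inequality fails with probability at most $2e^{-M/(2n)}$. Let $Z$ count the good selections in one block. By (5),
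$$\mathbb EZ\ge\frac{c\,2^n}{M\sqrt n}\ge c.$$
Given the samples of one selection, a selection that differs from it in $m\ge1$ pairs contains $m$ fresh uniform variables. By (5), it is good with conditional probability at most $C/(M\sqrt m)$. Since $\sum_{m=1}^n\binom nmm^{-1/2}\le C2^n/\sqrt n$,
$$\mathbb EZ^2\le\mathbb EZ\Big(1+\frac{C\,2^n}{M\sqrt n}\Big)\le C(\mathbb EZ)^2.$$
Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$.

The blocks are conditionally independent, so the index $Y$ of the first successful block has a geometric tail. On success,
$$0\le\bar w_{\rm s}\le2nY/M,\qquad|\bar w_{\rm n}-\mu|\le1/M+|\hat\mu-\mu|.$$
The failure events have total probability $O(e^{-cM/n})$, and the loss is bounded. Together with (6), this gives expected loss $O(n^2/M^2)$.

*Lower bound.* Let $\mu=0$ and $s=(\log M)/12$. For any order and window, the output is the mean over a nonempty set $S$ of samples. If the mean index in $S$ exceeds $s$, then $\bar w_{\rm s}\ge(s-1)/M$.

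Otherwise $|S|\le2s$ and $\sum_{i\in S}i\le2s^2$. The number of such sets is at most
$$e^{2s}\prod_{i\ge1}\big(1+e^{-i/s}\big)\le e^{3s}=M^{1/4}.$$
For each of them, $\sum_{i\in S}\xi_i$ has density at most $1/2$. Its mean noise thus lies in $[-M^{-1/2},M^{-1/2}]$ with probability at most $2sM^{-1/2}$. By a union bound, with probability at least $1-2sM^{-1/4}$, every order and window satisfy
$$2\mathcal L(\bar w)\ge\min\Big\{\frac{(s-1)^2}{M^2},\ \frac1M\Big\}\ge\frac{c\log^2M}{M^2}.$$
This probability tends to one, which proves the bound in expectation. ∎
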